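# Tight iteration exponents for an infeasible modified-Newton interior point algorithm for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhang and Xu tested their modified-Newton direction from the infeasible point $x=s=e$, with the whole residual on the right-hand side. We determine how fast this scheme can be made for monotone horizontal linear complementarity problems by choosing step sizes in $(0,1]$, common to $x$ and $s$. Let the barrier parameter be $(1-\theta)x^Ts/n$ with $\theta$ fixed, and let some solution be bounded by $e$. Then a polynomial step rule exists if and only if $\theta\le 3/4$. For $\theta>3/4$ and any fixed $\kappa'<1-2\sqrt{1-\theta}$, there are problems of dimension $O(\log(1/\varepsilon))$ on which every step rule needs $\varepsilon^{-\kappa'}$ iterations to reduce the residual by the factor $\varepsilon$. If the barrier parameter is instead multiplied by $1-\theta$ in each iteration, the lower bound is $1/\varepsilon$ up to logarithms for every $\theta$, on problems whose solution has entries $O(\theta^{-2})$. An explicit step rule matches both exponents.**

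***Index Terms*— horizontal linear complementarity problem, infeasible interior-point algorithm, modified-Newton direction, large update, lower bound.**

## I. Introduction

Given $M,N\in R^{n\times n}$ and $q\in R^n$, the horizontal linear complementarity problem (LCP) asks for vectors with

$$Mx+Ns=q,\quad xs=0,\quad x,s\ge0. \tag{1}$$

All problems in this paper are monotone, that is,

$$M\tilde x+N\tilde s=0\ \Rightarrow\ \tilde x^T\tilde s\ge0. \tag{2}$$

Several interior-point methods (IPMs) solve (1) from an infeasible point. Kojima et al. [1] proved global convergence of such a method for linear optimization. Zhang [2] obtained $O(n^2\log(1/\varepsilon))$ iterations for (1) from a sufficiently large starting point. These methods use the classic Newton direction and keep the gap from falling faster than the residual. Their target $\mu$ may be an arbitrarily small fixed fraction of $x^Ts/n$; see also [3, Ch. 6]. Roos [4] introduced an infeasible method with full steps. Ahmadi et al. [5] carried it over to the square-root direction of Darvay [6], and Lee and Yun [7] to a class of directions containing it. These three methods reduce $\mu$ and the residual by the same factor, which is close to one.

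Zhang and Xu [8] derived the square-root direction for (1), under the name modified-Newton direction, and proved an $O(\sqrt n\log(n\mu^0/\varepsilon))$ bound for a feasible small-update algorithm. Their experiment uses a different scheme, which they do not analyze. It starts at $x=s=e$ and puts the whole residual into the Newton system. They close by remarking that large updates seem difficult for this direction, and by proposing infeasible algorithms as future work.

We find the worst-case exponent of $1/\varepsilon$ for that infeasible scheme under the best step sizes in $(0,1]$. No neighborhood is imposed on the iterates.

- Let $\mu=(1-\theta)x^Ts/n$ with $\theta>3/4$, and fix $\kappa'<1-2\sqrt{1-\theta}$. Then $\varepsilon^{-\kappa'}$ iterations can be necessary, although $n=O(\log(1/\varepsilon))$ and the starting point dominates the solution (Theorem 12). This number is exponential in $n$.
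- Let $\mu$ be multiplied by $1-\theta$ in each iteration, as in [8]. Then $\Omega(\varepsilon^{-1}/\log^6(1/\varepsilon))$ iterations can be necessary, with $n=O(\theta^{-1}\log(1/\varepsilon))$ and solution entries $O(\theta^{-2})$ (Theorem 13). For $\theta=1/(2\sqrt n)$ this gives $2^{\Omega(\sqrt n)}$.
- For fixed $\theta$ and bounded solutions, one step rule attains both exponents. Under the first update it is polynomial for every fixed $\theta\le3/4$ (Theorem 14).

The value $3/4$ has a simple origin. Under the first update and with short steps, the gap behaves like the residual raised to the power $2(1-\sqrt{1-\theta})$. For $\theta>3/4$ the gap therefore falls faster than the residual, which is what [1], [2] take care to prevent. We show that in the worst case no step rule can prevent it, and we compute the cost.

Earlier lower bounds are of another kind. Todd and Ye [9] proved a bound of order $n^{1/3}$ for long-step methods. Deza et al. [10] bent the central path to obtain $\sqrt n$ up to logarithms. Allamigeon et al. [11] obtained a bound exponential in $n$, with $\log(1/\varepsilon)$ exponential as well. All of these are compatible with bounds polynomial in $n$ and $\log(1/\varepsilon)$. From [10], [11] we borrow the idea of counting the turns of a polygonal trajectory. Our main block is a rescaling of the triangular matrix that Murty [12] used against pivoting methods.

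Section II records two facts about a single step, and Section III states the algorithm. Section IV constructs the hard problems, and Section V analyzes their main block. The complexity bounds are proved in Section VI, and Section VII concludes.

Products, quotients and roots of vectors are componentwise. We write $e$ for the all-one vector, $\|\cdot\|$ for the 2-norm and $w_{\min}$ for the least component of $w$. Logarithms are natural.

## II. Preliminary

### A. The infeasible modified-Newton direction

For $x,s>0$ and $\mu>0$, the direction is given by

$$M\Delta x+N\Delta s=q-Mx-Ns,\qquad s\Delta x+x\Delta s=2\left(\sqrt{\mu xs}-xs\right). \tag{3}$$

This is system (25) of [8], with the square root placed as in the scaled system (11) there. Put

$$w=\sqrt{xs},\quad W=\max_i w_i,\quad \nu=\sqrt\mu,\quad p=\nu e-w,\quad \xi=\frac{s\Delta x-x\Delta s}{2w}.$$

Then

$$\Delta x=\frac xw(p+\xi),\qquad \Delta s=\frac sw(p-\xi),\qquad \Delta x\Delta s=p^2-\xi^2. \tag{4}$$

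A solution of the homogeneous version of (3) has $0\le\Delta x^T\Delta s=-\|\xi\|^2$ and hence vanishes. So (3) is uniquely solvable.

### B. Some basic results

*Lemma 1:* Let $0\le\alpha\le1$, and suppose that $(x+\alpha\Delta x,\,s+\alpha\Delta s)>0$. At this point the vector $w$ satisfies

$$w(\alpha)^2=\big((1-\alpha)w+\alpha\nu e\big)^2-\alpha^2\xi^2 .$$

In particular, every component of $w(\alpha)$ is at most $(1-\alpha)W+\alpha\nu$.

*Proof:* By (4), $w(\alpha)^2=(w+\alpha p+\alpha\xi)(w+\alpha p-\alpha\xi)$. ∎

The next lemma bounds a product $x_is_i$ after a straight move that shrinks one of its factors.

*Lemma 2:* Let $x,s$ be positive affine scalar functions on $[u_0,u_1]$, let $w=\sqrt{xs}$, and let $b$ be a linear combination of $x,s$ with positive coefficients. Suppose that $w'(u_0)\le c$ with $c\ge0$, and put $\beta=\max\{0,\,1-b(u_1)/b(u_0)\}$. Then

$$w(u_1)\le\exp(-\beta^2/2)\,w(u_0)+c(u_1-u_0).$$

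*Proof:* Let $x$ and $s$ change by the factors $1+r_x$ and $1+r_s$, and put $z=c(u_1-u_0)/w(u_0)$. The hypothesis says that $r_x+r_s\le2z$. For $\beta=0$, the arithmetic-geometric mean inequality gives the result. Otherwise one of $r_x,r_s$ equals $-\beta'$ with $\beta\le\beta'<1$, and

$$(1+r_x)(1+r_s)\le1-\beta'^2+2z(1-\beta')\le\left(\sqrt{1-\beta'^2}+z\right)^2 .$$

Finally, $\sqrt{1-\beta'^2}\le\exp(-\beta^2/2)$. ∎

## III. Generic Infeasible IPM for LCP

We study two ways of choosing the barrier parameter, with $0<\theta<1$:

$$\text{(A)}\quad \mu_k=(1-\theta)\frac{(x^k)^Ts^k}{n},\qquad\qquad\text{(B)}\quad\mu_k=(1-\theta)^k .$$

> **Generic infeasible modified-Newton IPM**
>
> **Input:** an accuracy $0<\varepsilon<1$ and an update parameter $\theta$.
>
> Set $x^0:=e$, $s^0:=e$, $t_0:=1$, $k:=0$.
>
> **while** $t_k>\varepsilon$ or $(x^k)^Ts^k>n\varepsilon$ **do**
> 1. Solve (3) at $(x^k,s^k)$ with $\mu=\mu_k$.
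> 2. Choose $\alpha_k\in(0,1]$ with $(x^{k+1},s^{k+1}):=(x^k,s^k)+\alpha_k(\Delta x,\Delta s)>0$.
> 3. Set $t_{k+1}:=(1-\alpha_k)t_k$ and $k:=k+1$.

The residual at iterate $k$ is $t_k$ times the initial residual. The full-step scheme of [8] corresponds to (B) with $\alpha_k=1$. A start at another positive multiple of $e$ reduces to this one by scaling $q$ and $\mu$. In the lower bounds the step sizes are arbitrary, and they may depend on complete knowledge of the problem.

The *trajectory* is the polygonal line through the iterates. Each of its points has a relative residual $t$, and the variables are affine functions of $t$ on each step that starts at $t>0$.

*Lemma 3:* Suppose that $\mu_i\le(1-\theta)^i$ for $i\le k$ and $\alpha_i\le\theta/4$ for $i<k$. Then $\nu_k\le t_k$ and $W_k\le3t_k$.

*Proof:* For $i\le k$ we have $t_i\ge(1-\theta/4)^i$ and $\nu_i\le(1-\theta/4)^{2i}$, so $\nu_i/t_i\le(1-\theta/4)^i$. For $i<k$, Lemma 1 gives

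$$\frac{W_{i+1}}{t_{i+1}}\le\frac{W_i}{t_i}+\frac{\alpha_i}{1-\alpha_i}\frac{\nu_i}{t_i}\le\frac{W_i}{t_i}+\frac\theta3\left(1-\frac\theta4\right)^i .$$

Summing yields $W_k/t_k\le1+4/3$. ∎

## IV. The Hard Problems

Fix $0<\varepsilon\le1/4$. Our problems are direct sums of blocks of three kinds. System (3) splits accordingly, so the blocks interact only through $\mu_k$ and $\alpha_k$.

### A. Ballast and gates

A *ballast* block is one pair $(x,s)$ with the equation $x=1$.

A *gate* at position $\tau\in(0,1)$ and of height $R\ge1$ is one pair with the equation

$$s=\gamma(x-R),\qquad \gamma=\frac{\tau}{R-\tau(R-1)} .$$

Note that $\gamma R\ge\tau$ and $1-\gamma+\gamma R=\gamma R/\tau$. On the trajectory the gate therefore satisfies

$$s-\gamma x=\gamma R\,\frac{t-\tau}{\tau}. \tag{5}$$

*Lemma 4:* Let $0<\vartheta<1$. If a single step covers all $t\in[(1-\vartheta)\tau,(1+\vartheta)\tau]$, then the gate at $\tau$ has $xs\ge\vartheta^2R\tau/4$ at $t=\tau$.

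*Proof:* By (5) and positivity, $s+\gamma x\ge\vartheta\gamma R$ at both ends of the interval. This function is affine there, so the inequality also holds at $t=\tau$. At that point $s=\gamma x$, so $4\gamma xs\ge\vartheta^2\gamma^2R^2$. Now use $\gamma R\ge\tau$. ∎

Given $0<\delta\le1/8$, we place a gate of height $R$ at every position $(1-\delta)^i\ge\varepsilon^2$ with $i\ge1$. There are at most $2\delta^{-1}\log(1/\varepsilon)$ gates.

*Lemma 5:* If $t_k>\varepsilon$ and $\max\{W_k,\nu_k\}^2<\delta^2Rt_k/8$, then $\alpha_k<3\delta$.

*Proof:* Some gate has $(1-\delta)^2t_k<\tau\le(1-\delta)t_k$, and then $\tau\ge t_k/2$. A step with $\alpha_k\ge3\delta$ would cover $[(1-\delta)\tau,(1+\delta)\tau]$. Lemma 4 would give a product at least $\delta^2Rt_k/8$ on this step, contrary to Lemma 1. ∎

### B. The chain

Let $h\ge16$ be an integer, and put

$$m=5h,\qquad\rho=\frac{1-1/h}{2},\qquad\ell_j=\frac{\sqrt\varepsilon}{4}\rho^{\,j-1},\qquad g_j=\frac{\ell_j}{h}=\ell_j-2\ell_{j+1}.$$

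The *chain* has $m$ pairs $(x_j,s_j)$. With constants $K_j>0$ to be chosen, we use the coordinates

$$a_j=\tfrac12\left(K_js_j-x_j/K_j\right),\qquad b_j=\tfrac12\left(K_js_j+x_j/K_j\right).$$

Thus $b_j^2=a_j^2+w_j^2$, and $x_j,s_j>0$ means $b_j>|a_j|$. The equations of the chain are $a_1=-2\ell_1$ and

$$a_{j+1}=b_j-\ell_j+\ell_{j+1}\qquad(1\le j<m). \tag{6}$$

At the starting point $a_j=(K_j-1/K_j)/2$, which can be given any real value. We choose $K_1$ so that initially $a_1=\ell_1/\varepsilon-2\ell_1$. We then choose $K_2,\dots,K_m$ in turn so that the starting point satisfies (6). Consequently (6) holds on the whole trajectory, and

$$a_1=\ell_1\,\frac{t-2\varepsilon}{\varepsilon}. \tag{7}$$

A *hard problem* consists of one chain, the gates above and any number of ballast blocks.

*Lemma 6:* A hard problem is monotone and strictly feasible. It has a unique solution, which is strictly complementary and satisfies $x^*+s^*\le Re$.

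*Proof:* The claims are clear for ballast blocks and gates, whose solutions are $(1,0)$ and $(R,0)$.

For the homogeneous equations of the chain we have $\tilde a_1=0$ and $\tilde a_{j+1}=\tilde b_j$. Hence $\tilde x^T\tilde s=\sum_j(\tilde b_j^2-\tilde a_j^2)=\tilde b_m^2\ge0$. Choosing $b_j>|a_j|$ successively gives a strictly feasible point.

A solution has $b_j=|a_j|$. This forces $a_1=-2\ell_1$ and $a_j=\ell_1+\ell_j$ for $j\ge2$, and none of these numbers is zero. The initial value of $a_1$ gives $K_1\le2\ell_1/\varepsilon+1$, so

$$x_1^*=4\ell_1K_1\le\tfrac12+\sqrt\varepsilon\le1 .$$

Initially $a_j-\ell_j\ge a_1-\ell_1\ge0$ by (6), so $K_j\ge1$. Thus $s_j^*=2(\ell_1+\ell_j)/K_j\le1$ for $j\ge2$. ∎

## V. Steps Through the Chain

Consider a run that reaches $t\le\varepsilon$. The *window* is the part of its trajectory with $\varepsilon\le t\le3\varepsilon$. Let $T$ be the number of iterates in the interior of the window. Throughout this section we assume that, for some number $H$,

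$$\max\{W_k,\nu_k\}\le H\le\frac{\ell_1}{2^{h+9}h^2}\quad\text{whenever } t_k>\varepsilon \text{ and } t_{k+1}<3\varepsilon. \tag{8}$$

By Lemma 1, all $w_j\le H$ on the window.

The idea is as follows. While $w_j$ is small compared with $\ell_j$, we have $b_j\approx|a_j|$, and (6) makes $a_{j+1}$ oscillate twice as often as $a_j$. Assumption (8) guarantees this for about $h$ levels, which forces about $2^h$ steps. If the run uses far fewer than $4^h$ steps, Lemma 2 drives the deeper $w_j$ down. Further levels then begin to oscillate, and eventually there are more oscillations than steps.

We parametrize the window by $u=-a_1$, which increases from $-\ell_1$ to $\ell_1$. On a step that starts in the window, (7) gives

$$F:=\frac{du}{d\alpha}=-\Delta a_1=\frac{\ell_1t_k}{\varepsilon}\ge\ell_1 .$$

Moreover, $w_j$ is concave on the step, with initial derivative $dw_j/d\alpha=p_j\le H$. Hence

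$$dw_j/du\le H/\ell_1\quad\text{on the whole step.} \tag{9}$$

Put $\eta=1/(4h^2)$. Since $(1-1/h)^{h+2}\ge1/4$, assumption (8) implies

$$8H\le\eta\rho^{h+2}\ell_1. \tag{10}$$

### A. Passes

A *$j$-pass* is a closed subinterval of the window on which $|a_j|\le\ell_j$, and at whose two ends $a_j$ takes the two values $\pm\ell_j$. It is *good* if

$$w_i\le\eta\,\ell_{\min\{i,\,j+h\}}\qquad(1\le i\le m)$$

holds throughout it. By (10), the window is a good 1-pass.

By (6), the condition $|a_{i+1}|\le\ell_{i+1}$ is equivalent to $g_i\le b_i\le\ell_i$, and this implies $|a_i|\le\ell_i$. Downward induction shows that

$$b_i\ge g_i\quad\text{on a $j$-pass, for all } i<j. \tag{11}$$

*Lemma 7:* Let $I$ be a $j$-pass on which $w_j\le g_j/4$.

(a) The interior of $I$ contains an iterate.

(b) There are $u'<u''$ in $I$ with $b_j(u')=g_j/4$ and $b_j(u'')=3g_j/4$.

(c) If $j<m$, then $I$ contains two $(j+1)$-passes with disjoint interiors.

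*Proof:* We have $b_j\ge\ell_j$ at both ends of $I$, while $b_j=w_j\le g_j/4$ at a zero of $a_j$. So $b_j$ is not affine on $I$, which gives (a). Continuity gives (b). On each side of the zero there is a subinterval on which $b_j$ goes from one end of $[g_j,\ell_j]$ to the other without leaving this range. By (6), these subintervals are $(j+1)$-passes. ∎

### B. The length of a pass

*Lemma 8:* The part of a good $j$-pass $I$ that follows an iterate in $I$ has length at most $4\ell_j$.

*Proof:* Consider a step that starts in $I$, before its right end. The second equation of (3) reads $b_i\Delta b_i-a_i\Delta a_i=w_ip_i$. Together with (6) it gives

$$\Delta a_{i+1}=\frac{a_i}{b_i}\Delta a_i+\frac{w_i}{b_i}p_i,\qquad|p_i|\le H\le F/h .$$

The Cauchy-Schwarz inequality yields $(\Delta a_{i+1})^2\le(\Delta a_i)^2+H^2$. As $m\le h^2$, all $|\Delta a_i|\le2F$.

Let $i<j$. By (11), $w_i/b_i\le\eta\ell_i/g_i=1/(4h)$ on $I$. Therefore $a_i$ has a constant sign on $I$, and $1-|a_i|/b_i\le1/(16h^2)$. It follows that

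$$\left|\Delta a_{i+1}-\operatorname{sgn}(a_i)\Delta a_i\right|\le\frac{2F}{16h^2}+\frac{F}{4h^2}\le\frac F{2m}.$$

Adding these errors shows that $\Delta a_j$ is within $F/2$ of $\pm F$, with the same sign for all such steps. So, after the given iterate, $a_j$ is monotone on $I$ with $|da_j/du|\ge1/2$. It stays in $[-\ell_j,\ell_j]$, and the bound follows. ∎

### C. Doubling the good passes

*Lemma 9:* Suppose that $T\le4^h/(768h^2)$ and $j+h<m$. Then every good $j$-pass contains two good $(j+2)$-passes with disjoint interiors.

*Proof:* Let $I$ be the pass and put $J=j+h$. On $I$ we have $w_i\le\eta\ell_i\le g_i/4$ for $i\le J$, so Lemma 7 applies to all passes of these levels inside $I$. In particular, $I$ contains four $(j+2)$-passes $I_1,I_2,I_3,I_4$, in this order and with disjoint interiors. We show that $I_3$ and $I_4$ are good. For $i\le J$ the required bound already holds. So fix $i>J$. It suffices to prove that $w_i\le\eta\ell_{J+2}$ on $I_3\cup I_4$.

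The pass $I_2$ contains $2^{h-2}$ passes of level $J$ with disjoint interiors. In each of them take an interval $[u',u'']$ from Lemma 7(b), and call it a *zone*.

We first show that $b_i$ drops across every zone. Put $d=g_J-b_J$, so that $d(u')=3g_J/4$ and $d(u'')=g_J/4$. By (6),

$$a_{J+1}=-\ell_{J+1}-d,\qquad a_{l+1}-\ell_{l+1}=b_l-\ell_l .$$

For $l>J$ we also have $0\le b_l-|a_l|\le w_l^2/(2|a_l|)$ and $w_l\le g_J/(4h)$. At $u'$ and $u''$, induction on $l$ gives $|a_l|\ge\ell_l+d$. Using $m\le h^2$, we obtain

$$\ell_i+d\le b_i\le\ell_i+d+\frac{g_J^2}{32d}.$$

Thus $b_i(u')\ge\ell_i+3g_J/4$ and $b_i(u'')\le\ell_i+3g_J/8$. Since $\ell_i+3g_J/4\le3\ell_J/4$,

$$\frac{b_i(u'')}{b_i(u')}\le1-\frac1{2h}. \tag{12}$$

Now let $u\in I_3\cup I_4$. Cut the interval from the left end of $I_2$ to $u$ at all iterates and at all ends of zones. Attach to each piece the number $\beta$ of Lemma 2, computed for $b_i$. By (12), the numbers $\beta$ within one zone add up to at least $1/(2h)$.

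Because $2^h\ge192h^2$, the zones contain at most $2^{h-2}+T\le4^h/(384h^2)$ pieces in total. The Cauchy-Schwarz inequality gives

$$\sum\beta^2\ge\left(\frac{2^{h-2}}{2h}\right)^2\frac{384h^2}{4^h}=6 .$$

By Lemma 7(a), $I_1$ contains an iterate. Hence every piece lies on a step that starts in $I$, so (9) holds on it. By Lemma 8, the total length of the pieces is at most $4\ell_j$. Applying Lemma 2 to the pieces in turn, we get

$$w_i(u)\le\exp(-3)\,\eta\ell_J+4\ell_jH/\ell_1 .$$

The first term is at most $\eta\ell_{J+2}/2$ because $\rho\ge15/32$. The second is at most $\eta\ell_{J+2}/2$ by (10). ∎

*Lemma 10:* Under (8), $T>4^h/(768h^2)$.

*Proof:* Suppose not. Starting from the window, apply Lemma 9 for $j=1,3,\dots,4h-1$. This yields $4^h$ good passes with disjoint interiors. By Lemma 7(a), $T\ge4^h$, a contradiction. ∎

In the applications $H$ will not depend on $h$, and $D=\ell_1/H$ will be large. We then take for $h$ the largest integer with $2^{h+9}h^2\le D$. Lemma 10 gives, with an absolute constant $c_0>0$,

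$$T\ge c_0D^2/\log^6D,\qquad m\le5\log_2D. \tag{13}$$

## VI. Complexity Analysis

From now on, $\lambda=\sqrt{1-\theta}$ and $\kappa=1-2\lambda$.

### A. Lower bound for update (A)

Let $\theta>3/4$, so that $0<\kappa<1$. Put $\psi=\kappa/2^{10}$ and $\phi=\kappa\psi^2$. We use gates of height $R=1$. Lemma 5 does not apply to them in the first iterations, and the ballast serves to bridge this phase.

*Lemma 11:* Consider a hard problem with $R=1$ and $\varepsilon\le\psi$, in which at most $\phi n$ pairs are not ballast. Suppose that $\mu_k\le(1-\theta)(x^k)^Ts^k/n$ for all $k$. Then every iterate with $t_k>\varepsilon$ satisfies

$$\alpha_k\le1-\psi,\qquad\nu_k\le W_k\le C_1t_k^{\,1-\lambda-3\delta},$$

where $C_1$ depends only on $\theta$ and $\delta$.

*Proof:* All ballast pairs have $x=1$ and a common value $s=y$. The hypothesis gives

$$\nu\le\lambda W,\qquad\nu^2\le\lambda^2(y+\phi W^2). \tag{14}$$

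Put $P=W^2+y/\kappa$ and $S_k=\sum_{i<k}\alpha_i$. We prove by induction that

$$P_k\le\frac2\kappa\,t_k\exp(-\kappa S_k/4). \tag{15}$$

This holds for $k=0$. Assume it at an iterate with $t_k>\varepsilon$. Drop the index $k$, and mark the next iterate by $+$. By (3), $y^+=y+2\alpha(\nu\sqrt y-y)$. By (14), $2\nu\sqrt y\le\lambda(2y+\phi W^2)$. Hence

$$0<y^+\le(1-\alpha-\kappa\alpha)y+\alpha\phi W^2/2. \tag{16}$$

Suppose that $\alpha>1-\psi$. Then $(1-\alpha)/\alpha\le\kappa/2$, so (16) gives $y\le\psi^2W^2$, and (14) gives $\nu\le\psi W$. Some gate has $2\psi t\le\tau\le4\psi t$, and the step covers $[\tau/2,3\tau/2]$. By Lemma 1 and (15), all products at the point with relative residual $\tau$ are at most

$$\left(\frac\tau t+\psi\right)^2W^2\le\frac94\,\tau\cdot\frac\tau t\cdot\frac{W^2}{t}\le\frac{18\psi}{\kappa}\,\tau<\frac\tau{16}.$$

This contradicts Lemma 4 with $\vartheta=1/2$. Therefore $\alpha\le1-\psi$.

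Next, Lemma 1 and $2W\nu\le W^2/2+2\nu^2$ give

$$(W^+)^2\le(1-\alpha)(1-\alpha/2)W^2+2\alpha\nu^2,$$

where $2\nu^2\le(y+\phi W^2)/2$ by (14). Adding (16) divided by $\kappa$, we find

$$P^+\le(1-\alpha)(1-\kappa\alpha/2)P+\alpha\psi^2P\le(1-\alpha)(1-\kappa\alpha/4)P .$$

The last step uses $\psi^2\le(1-\alpha)\kappa/4$. This proves (15).

By (15) and Lemma 5, there is a number $S^*$, depending only on $\theta$ and $\delta$, such that $\alpha_k<3\delta$ whenever $S_k\ge S^*$ and $t_k>\varepsilon$. The earlier step sizes add up to at most $S^*+1$. Therefore

$$\log\frac1{t_k}\le\sum_{i<k}\frac{\alpha_i}{1-\alpha_i}\le\frac{S^*+1}{\psi}+\frac{S_k}{1-3\delta}.$$

Lemma 1 and (14) give $W_k\le\exp(-(1-\lambda)S_k)$. Combining the last two estimates proves the bound on $W_k$. ∎

*Theorem 12:* Let $3/4<\theta<1$ and $0<\kappa'<\kappa=1-2\sqrt{1-\theta}$. There are $C,\varepsilon_0>0$, depending only on $\theta$ and $\kappa'$, with the following property. For all $\varepsilon\le\varepsilon_0$ and $n\ge C\log(1/\varepsilon)$, there is a strictly feasible monotone LCP of dimension $n$ such that:

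(i) its unique solution is strictly complementary and satisfies $x^*+s^*\le e$;

(ii) every run of the algorithm with $\mu_k\le(1-\theta)(x^k)^Ts^k/n$ needs at least $\varepsilon^{-\kappa'}$ iterations to reach $t_k\le\varepsilon$.

In particular, for $\varepsilon=\exp(-n/C)$ and large $n$, the number of iterations is $2^{\Omega(n)}$.

*Proof:* Take $R=1$ and $\delta=(\kappa-\kappa')/8$, and put

$$H=C_1(3\varepsilon/\psi)^{1-\lambda-3\delta}.$$

Then $D=\ell_1/H$ is a constant multiple of $\varepsilon^{-(\kappa-6\delta)/2}$. Choose $h$ as for (13). The chain and the gates together have $O(\log(1/\varepsilon))$ pairs, which is at most $\phi n$ if $C$ is large enough. Fill the remaining dimensions with ballast. Lemma 6 gives (i).

By Lemma 11, a step with $t_k>\varepsilon$ and $t_{k+1}<3\varepsilon$ has $t_k\le3\varepsilon/\psi$, and so (8) holds. Since $\kappa-6\delta>\kappa'$, statement (ii) follows from (13) for small $\varepsilon$. ∎

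### B. Lower bound for update (B)

*Theorem 13:* There are absolute constants $c_1,\varepsilon_1>0$ with the following property. Let $0<\theta<1$, $\varepsilon\le\varepsilon_1$ and $n\ge28\theta^{-1}\log(1/\varepsilon)$. Then there is a strictly feasible monotone LCP of dimension $n$ such that:

(i) its unique solution is strictly complementary and satisfies $x^*+s^*\le(120/\theta)^2e$;

(ii) every run of the algorithm with $\mu_k\le(1-\theta)^k$ needs at least $c_1\varepsilon^{-1}/\log^6(1/\varepsilon)$ iterations to reach $t_k\le\varepsilon$.

In particular, for $\theta=1/(2\sqrt n)$, $\varepsilon=\exp(-\sqrt n/56)$ and large $n$, the solution has entries $O(n)$ and the number of iterations is $2^{\Omega(\sqrt n)}$.

*Proof:* Take $\delta=\theta/12$, $R=100/\delta^2$ and $H=12\varepsilon$, so that $D=1/(48\sqrt\varepsilon)$. Choose $h$ as for (13). There are at most $24\theta^{-1}\log(1/\varepsilon)$ gates, and $m\le4\log(1/\varepsilon)$. Fill the remaining dimensions with ballast. Lemma 6 gives (i).

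Suppose that $t_k>\varepsilon$ and that all earlier step sizes are at most $\theta/4$. By Lemma 3,

$$\max\{W_k,\nu_k\}^2\le9t_k^2<\delta^2Rt_k/8,$$

so $\alpha_k<\theta/4$ by Lemma 5. By induction, these estimates hold as long as $t_k>\varepsilon$. If also $t_{k+1}<3\varepsilon$, then $t_k\le4\varepsilon$. Thus (8) holds, and (13) gives (ii). ∎

### C. A matching upper bound

Put $\omega=1-\lambda$ for update (A) and $\omega=1$ for update (B). Let

$$\bar t=(\varepsilon/9)^{\max\{1,\,1/(2\omega)\}},\qquad L=\log(2/\bar t),\qquad c=\frac\theta{4L}\le\frac18,$$

and use the step size

$$\alpha=\frac{c\,w_{\min}^2}{w_{\min}^2+\|\xi\|^2}. \tag{17}$$

*Theorem 14:* Fix $0<\theta<1$. Suppose that the monotone problem (1) has a solution with $x^*+s^*\le Re$, where $R\ge1$. With the step size (17), the algorithm is well defined and stops after

$$O\left(nR^2\,\varepsilon^{-\max\{0,\,2\omega-1\}}\log^2(2/\varepsilon)\right)$$

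iterations, where the constant depends only on $\theta$. Here $2\omega-1=1-2\sqrt{1-\theta}$ for (A), and $2\omega-1=1$ for (B).

*Proof:* We have $\alpha\le c$ and $\alpha\|\xi\|\le cw_{\min}/2$. By (4), the iterates stay positive. Consider any initial segment of $k^*$ steps that all start at $t>\bar t$. All its iterates have $t\ge\bar t/2$. Hence $t^c\ge1/2$ and $\sum_{k<k^*}\alpha_k\le L$.

We first show that these iterates satisfy

$$w_{\min}\ge t^\omega/2,\qquad\max\{W,\nu\}\le3t^\omega. \tag{18}$$

Under both updates, $\nu\ge(1-\omega)w_{\min}$. Also $\alpha\|\xi\|^2\le cw_{\min}^2$. Lemma 1 and Bernoulli's inequality give

$$\frac{(w^+_{\min})^2}{w_{\min}^2}\ge(1-\omega\alpha)^2-c\alpha\ge(1-\omega\alpha)^2(1-2c\alpha)\ge(1-\alpha)^{2\omega+2c}.$$

So $w_{\min}\ge t^{\omega+c}$, which proves the first bound. For (B), the second bound is Lemma 3. For (A), it follows from $\nu\le\lambda W$ and

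$$W^+/W\le1-\omega\alpha\le(1-\alpha)^{\omega(1-c)}.$$

By (18), the stopping test is met at the first iterate with $t\le\bar t$, if not earlier. It remains to bound $k^*$.

We bound the iterates by the usual comparison with a solution; see [3, Ch. 6]. The pair $\hat x=te+(1-t)x^*$, $\hat s=te+(1-t)s^*$ has the same residual as $(x,s)$. By (2),

$$t\,e^T(x+s)\le x^T\hat s+s^T\hat x\le x^Ts+\hat x^T\hat s\le9nt^{2\omega}+nRt. \tag{19}$$

Put $\bar x=e-x^*$, $\bar s=e-s^*$ and

$$f_k=\bar s^Tx^k+\bar x^Ts^k,\qquad z_k=t_k^{1-2\omega},\qquad\bar z=\max_{k\le k^*}z_k\ge1 .$$

The entries of $\bar x$ and $\bar s$ are at most $R$ in absolute value. So (19) gives

$$z_k|f_k|\le10nR^2\bar z. \tag{20}$$

The pair $(\Delta x+t\bar x,\ \Delta s+t\bar s)$ satisfies the homogeneous equation in (2). Using (4), (18) and $\bar x^T\bar s\le n$, we obtain

$$\|\xi\|^2\le\|p\|^2+t(\bar s^T\Delta x+\bar x^T\Delta s)+nt^2\le10nt^{2\omega}+t(\bar s^T\Delta x+\bar x^T\Delta s).$$

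By (17) and (18), each step therefore satisfies

$$c=\alpha_k\left(1+\frac{\|\xi^k\|^2}{(w^k_{\min})^2}\right)\le41n\alpha_k+4z_k(f_{k+1}-f_k). \tag{21}$$

Since $|2\omega-1|\le1$, we have $|z_k-z_{k+1}|\le2\alpha_kz_{k+1}$. Summation by parts and (20) yield

$$\sum_{k<k^*}z_k(f_{k+1}-f_k)\le10nR^2\bar z\,(2+2L).$$

Summing (21) now gives $k^*=O(\theta^{-1}nR^2\bar zL^2)$. Finally, $\bar z\le(18/\varepsilon)^{\max\{0,\,2\omega-1\}}$, and $L=O(\log(2/\varepsilon))$ for fixed $\theta$. ∎

*Corollary 15:* Fix $0<\theta<1$, use update (A), and consider monotone problems having a solution with $x^*+s^*\le e$. Some step rule makes the number of iterations polynomial in $n$ and $\log(1/\varepsilon)$ if and only if $\theta\le3/4$.

*Proof:* For $\theta\le3/4$, Theorem 14 gives $O(n\log^2(2/\varepsilon))$ iterations. For $\theta>3/4$, apply Theorem 12. ∎

## VII. Conclusion

For the infeasible modified-Newton scheme with fixed $\theta$ and bounded solutions, the best possible exponent of $1/\varepsilon$ is $\max\{0,1-2\sqrt{1-\theta}\}$ under update (A). Under the geometric update (B) it is $1$, once solutions with entries of order $\theta^{-2}$ are admitted. Large updates are thus possible with this direction when $\mu$ is tied to the current gap, but only down to one quarter of the average product $x^Ts/n$. The hard problems satisfy both standing hypotheses of [8], strict feasibility and strict complementarity.

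The lower bounds do not cover algorithms that insert centering steps, scale the residual in (3), or use separate step sizes for $x$ and $s$. We have not determined the exact lower-order factors, nor whether Theorem 13 remains true when the starting point dominates the solution.

## References

[1] M. Kojima, N. Megiddo, and S. Mizuno, "A primal-dual infeasible-interior-point algorithm for linear programming," *Mathematical Programming*, vol. 61, pp. 263–280, 1993.

[2] Y. Zhang, "On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem," *SIAM Journal on Optimization*, vol. 4, pp. 208–227, 1994.

[3] S. J. Wright, *Primal-Dual Interior-Point Methods*. SIAM, 1997.

[4] C. Roos, "A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization," *SIAM Journal on Optimization*, vol. 16, pp. 1110–1136, 2006.

[5] K. Ahmadi, F. Hasani, and B. Kheirfam, "A full-Newton step infeasible interior-point algorithm based on Darvay directions for linear optimization," *Journal of Mathematical Modelling and Algorithms in Operations Research*, vol. 13, pp. 191–208, 2014.

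[6] Z. Darvay, "A weighted-path-following method for linear optimization," *Studia Universitatis Babes-Bolyai, Series Informatica*, vol. 47, no. 1, pp. 3–12, 2002.

[7] J. Lee and S. Yun, "Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations," arXiv:2612.43763.

[8] L. Zhang and Y. Xu, "A modified-Newton step primal-dual interior point algorithm for linear complementarity problems," *Journal of Software*, vol. 6, no. 10, pp. 2023–2028, 2011.

[9] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research*, vol. 62, pp. 233–252, 1996.

[10] A. Deza, E. Nematollahi, and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming*, vol. 113, pp. 1–14, 2008.

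[11] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, pp. 140–178, 2018.

[12] K. G. Murty, "Computational complexity of complementary pivot methods," *Mathematical Programming Study*, vol. 7, pp. 61–73, 1978.
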